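# Optimal Relevance and Coverage Bounds for Submodular Mutual Information in Targeted Data Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular Mutual Information (SMI) is used to select data that resembles a set of queries. Beck, Pham and Iyer bounded the query relevance and query coverage of a subset by its SMI value for four SMI functions, and left the log-determinant function open. We strengthen their result in three ways. First, we find the exact range in seven of their eight settings and the optimal lower bound on coverage in the eighth. Second, we prove two-sided bounds for the log-determinant function and show that such bounds need information beyond the earlier parameters. Third, for greedy and locally optimal subsets, we prove guarantees that no bound based on the SMI value can give. For the query variant of facility location on separated data, the bound on the number of untargeted selections falls from linear in the budget to a sharp constant.

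## 1 Introduction

Many learning tasks call for a small subset of a large corpus that matches a few exemplars, such as instances of a rare class. A common approach is to maximize the Submodular Mutual Information $I_F(A;Q)=F(A)+F(Q)-F(A\cup Q)$ between the subset $A$ and a query set $Q$ [2, 3, 4]. The result is judged by *query relevance*, the number of selected points in the targeted class, and by *query coverage*, the average similarity of a query to its nearest selected point.

Beck, Pham and Iyer [1] gave the first guarantees for these metrics and, to our knowledge, the strongest so far. For four SMI functions, they bound both metrics by the objective value and a list of similarity parameters. Three gaps remain. Their evidence of tightness is experimental. The log-determinant function is left as an open problem. Finally, their bounds treat the output of the selection algorithm like any other set with the same value, so the error grows with the budget.

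Other work does not close these gaps. Iyer, Pham and Majee [5] relate SMI objectives to class variance and separation in representation learning. Jagalur-Mohan and Marzouk [6] give modular bounds on Gaussian mutual information, built from the full covariance matrices of a design problem. Wielandt's inequality (see [7]) bounds a canonical correlation by the condition number, without regard to the size of the cross similarities.

This paper addresses all three gaps. For the first, we combine the splitting of sums used in [1] with majorization [9] and matching constructions. For the second, we bound each canonical correlation on both sides by the corresponding singular value of the cross-similarity matrix. This places the log-determinant function between two modular functions. For the third, we use exchange arguments in the manner of Nemhauser, Wolsey and Fisher [11].

## 2 Submodular Mutual Information

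We use the model of [1]. The ground set $V$ is partitioned into targeted points $T$ and untargeted points $U$. The query set $Q$ is disjoint from $V$ and has $m$ elements. An *instance* consists of a set $A\subseteq V$ of size $B$ and a symmetric matrix $S=(s_{ij})$ on $V\cup Q$, with entries in $[0,1]$ and unit diagonal. The *row* of $i\in V$ is $(s_{iq})_{q\in Q}$, and $C$ is the $B\times m$ matrix formed by the rows of $A$. We abbreviate $I_F(A;Q)$ to $I$.

**Table 1: SMI functions from [3].**

| Name | $I$ |
|---|---|
| FLVMI | $\sum_{i\in V}\min(\max_{j\in A}s_{ij},\ \eta\max_{q\in Q}s_{iq})$ |
| FLQMI | $\sum_{q\in Q}\max_{i\in A}s_{iq}+\eta\sum_{i\in A}\max_{q\in Q}s_{iq}$ |
| GCMI | $2\lambda\sum_{i\in A}\sum_{q\in Q}s_{iq}$ |
| COM | $\eta\sum_{i\in A}\psi(\sum_{q\in Q}s_{iq})+\sum_{q\in Q}\psi(\sum_{i\in A}s_{iq})$ |
| LOGDETMI | $\log\det K_A-\log\det(K_A-\eta^2CK_Q^{-1}C^\top)$ |

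Here $\eta,\lambda>0$. The function $\psi$ is continuous, strictly increasing and concave on $[0,\infty)$, and is normalized by $\psi(0)=0$. For LOGDETMI we take $\eta\le1$ and $K=S+\sigma\,\mathrm{Id}$ with a ridge $\sigma\ge0$, and require $K_{A\cup Q}$ to be positive definite. The open problem of [1] is the case $\eta=1$, $\sigma=0$.

Relevance is $\chi=|A\cap T|$. The coverage of a set $Y$ by a set $X$ is
$$\delta^Y(X)=\frac1{|Y|}\sum_{i\in Y}\max_{j\in X}s_{ij},$$
and query coverage is $\delta=\delta^Q(A)$.

Fix the set sizes, $\chi$, and the parameters that appear in a theorem, and assume that some instance satisfies them. We call a range *exact* if it is precisely the set of values taken by such instances. An exact range for $I$ therefore gives the best possible bounds on $\chi$ or $\delta$ in terms of $I$ and those parameters.

We call $A$ *stable* if it has an ordering with the following property. For each $j\in A$ there is a set $A_j\subseteq A\setminus\{j\}$, containing all predecessors of $j$, at which $j$ has the largest marginal gain in $V\setminus A_j$. Every greedy output is stable, with $A_j$ the set of predecessors. Every set that no single swap improves is stable, with $A_j=A\setminus\{j\}$. In particular, every maximizer is stable.

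## 3 Takeaways and Main Results

1. **Exact ranges.** Theorems 1–3 and 7–9 are exact. They sharpen the FLVMI upper bound on relevance, both COM relevance bounds and both FLQMI coverage bounds of [1]. The GCMI relevance bounds of [1] are already exact.
2. **Coverage for GCMI and COM.** The GCMI lower bound on coverage in [1] is never positive, and the COM bounds there do not involve $\delta$ directly. Theorems 9 and 10 give the optimal lower bound on $\delta$ for both.
3. **LOGDETMI.** The parameters of [1] cannot bound it (Proposition 4). With bounds on the spectrum, which any ridge supplies for a positive semidefinite kernel, its value bounds both metrics from both sides (Theorems 5 and 11).
4. **Selected subsets.** For stable sets, the errors for FLQMI, and the relevance error for square-root COM, do not grow with $B$ (Theorems 6 and 12).
5. **Corrections.** The FLQMI lower bound on relevance and the GCMI upper bound on coverage in [1] fail as stated (Appendices C and D). Theorems 2 and 9 replace them.

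**Table 2: Notations.** The index $\nu=1$ refers to $U$ and $\nu=2$ to $T$.

| Term | Description |
|---|---|
| $u,\ n$ | $B-\chi$ and $\lvert T\rvert-\chi$ |
| $r_i,\ g_i,\ E_i$ | maximum, mean and sum of squares of row $i$ |
| $c_i$ | $\max_{j\in A}s_{ij}$ |
| $[\alpha_\nu,\beta_\nu],\ [\gamma_\nu,\Delta_\nu],\ [\ell_\nu,h_\nu]$ | intervals containing $r_i$, $g_i$, $E_i$ for all $i$ in class $\nu$ |
| $\gamma(i),\ \Delta(i)$ | $\gamma_\nu,\Delta_\nu$ for the class of $i$ |
| $\alpha_3,\ \beta_3$ | $g_i\ge\alpha_3$ on $T$, and $\delta^Q(T)\le\beta_3$ |
| $[\gamma_3,\Delta_3],\ [\gamma_4,\Delta_4]$ | intervals containing each query's mean similarity to $A\cap U$ and to $A\cap T$ |
| $a_\nu,\ b_\nu$ | $\min(1,\eta\alpha_\nu)$ and $\min(1,\eta\beta_\nu)$ |
| $\alpha_4,\ \beta_4$ | means of $\min(c_i,a_2)$ and $\min(c_i,b_2)$ over $T\setminus A$ |
| $\Omega_U,\ \Omega_{UT}$ | lower bounds on $s_{ij}$ over $U\times U$ and $U\times T$ |
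| $(\omega,\omega')$ | $(\max(\Omega_U,\Omega_{UT}),\Omega_{UT})$ if $u\ge1$, and $(\Omega_{UT},0)$ if $u=0$ |
| $L$ | $ua_1+(\lvert U\rvert-u)\min(\omega,a_1)$ |
| $H(x,y)$ | $\eta\chi\psi(mx)+\eta u\psi(my)+m\psi(\chi x+uy)$ |
| $[\mu,\Lambda]$ | an interval in $(0,\infty)$ containing the spectrum of $K_{A\cup Q}$ |
| $\mathrm{ext}_d(x,y;p)$ | the nonincreasing vector in $[x,y]^d$ with mean $p$ and at most one coordinate in $(x,y)$ |

The parameters $\alpha,\beta,\gamma,\Delta,\Omega$ lie in $[0,1]$ and come from [1]. We read $\alpha_3,\beta_3,\Omega_U,\Omega_{UT}$ as one-sided bounds, which is how they are used there. We assume $\alpha_1\le\alpha_2$, $\beta_1\le\beta_2$, $\gamma_1\le\gamma_2$ and $\Delta_1\le\Delta_2$. Except in Theorems 6 and 12, we also assume $\chi\ge1$. Terms that refer to $A\cap U$ are omitted when $u=0$.

## 4 SMI and Query Relevance

We treat the functions in the order of Table 1 and then turn to stable sets. Proofs are in Appendix A, and further comparisons are in Appendix C.

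**Theorem 1.** Let $n\ge1$. The exact range of FLVMI is
$$L+\chi a_2+n\alpha_4\ \le\ I\ \le\ |U|b_1+\chi b_2+n\beta_4 .$$

*The FLVMI lower bound on $\chi$ in [1] is optimal, but the upper bound is not.* When $a_2>\alpha_4$, Theorem 1 gives $\chi\le(I-L-|T|\alpha_4)/(a_2-\alpha_4)$. The term $L\ge|U|\min(\Omega_{UT},a_1)$ occurs in the coverage proof of [1] but not in its relevance bound.

**Theorem 2.** Suppose that $\alpha_2/m\le\alpha_3\le\alpha_2$ and $\beta_2/m\le\beta_3\le\beta_2$, as holds when the parameters take their tightest values. Let $v=\mathrm{ext}_m(0,\beta_2;\beta_3)$. The exact range of FLQMI is
$$m\alpha_3+\eta(\chi\alpha_2+u\alpha_1)\ \le\ I\ \le\ \sum_{q=1}^m\max(v_q,\ \beta_1\mathbf 1_{u>0})+\eta(\chi\beta_2+u\beta_1).$$

*Untargeted points can cover queries that the targeted class covers poorly.* This is why the sum on the right must replace the term $m\beta_3$ of [1].

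For GCMI, the bounds of [1] are equivalent to
$$\chi\gamma_2+u\gamma_1\le \frac{I}{2\lambda m}\le\chi\Delta_2+u\Delta_1 .$$
Constant rows attain every value in this range, so it is exact.

**Theorem 3.** Put $p_1=\max(\gamma_1,\gamma_3)$, $p_2=\max(\gamma_2,\gamma_4)$, $P_1=\min(\Delta_1,\Delta_3)$ and $P_2=\min(\Delta_2,\Delta_4)$. Let $w$ be the concatenation of $\mathrm{ext}_\chi(\gamma_2,\Delta_2;p_2)$ and $\mathrm{ext}_u(\gamma_1,\Delta_1;p_1)$, and let
$$z=\chi\,\mathrm{ext}_m(\gamma_4,\Delta_4;p_2)+u\,\mathrm{ext}_m(\gamma_3,\Delta_3;p_1).$$
The exact range of COM is
$$\eta\sum_{i=1}^B\psi(mw_i)+\sum_{q=1}^m\psi(z_q)\ \le\ I\ \le\ H(P_2,P_1).$$

*Both bounding functions of [1] are improved, the lower one by an unbounded factor.* They follow from Theorem 3 by replacing each mean with an endpoint of its interval. Take $\psi=\sqrt{\cdot}$, $u=0$, $[\gamma_4,\Delta_4]=[0,1]$ and $m\gamma_2$ an integer. The earlier lower bound is $\eta B\sqrt{m\gamma_2}$, and Theorem 3 adds $m\gamma_2\sqrt B$ to it.

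For LOGDETMI, the parameters used so far do not suffice.

**Proposition 4.** Let $\eta=1$ and $\sigma=0$. There is a family of instances with $S$ positive definite on which $\chi$, $\delta$ and all similarity parameters of [1] are constant, while LOGDETMI tends to infinity.

A spectral bound removes this obstruction. Define
$$\phi_+(x)=-\log\Big(1-\frac{\eta^2x}{(\mu+\sqrt x)^2}\Big),\qquad \phi_-(x)=-\log\Big(1-\frac{\eta^2x}{(\Lambda-\sqrt x)^2}\Big),$$
on $[0,\infty)$ and $[0,\Lambda^2/4)$ respectively. If $S$ is positive semidefinite and $\sigma>0$, one may take $\mu=\sigma$ and $\Lambda=\sigma+B+m$. If $\sigma=0$ and $S$ is positive definite, one may take $\mu=\lambda_{\min}(S)$ instead. The bounds on $E_i$ need no new assumption, because
$$\ell_\nu=\max(\alpha_\nu^2,m\gamma_\nu^2),\qquad h_\nu=m\beta_\nu\Delta_\nu \tag{1}$$
are always valid.

**Theorem 5.** LOGDETMI satisfies
$$\chi\phi_-(\ell_2)+u\phi_-(\ell_1)\ \le\ I\ \le\ \chi\phi_+(h_2)+u\phi_+(h_1). \tag{2}$$
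In particular, if $\ell_1<\ell_2$ and $h_1<h_2$, then
$$\frac{I-B\phi_+(h_1)}{\phi_+(h_2)-\phi_+(h_1)}\ \le\ \chi\ \le\ \frac{I-B\phi_-(\ell_1)}{\phi_-(\ell_2)-\phi_-(\ell_1)} .$$
For every $\chi\le\min(B,m)$, some instance attains both bounds at once with the choice (1). If the diagonal of $K$ is unrestricted, $B\le m$, and $\sqrt{h_\nu}\le\min(1,(\Lambda-\mu)/2)$ for both classes, then (2) is exact.

*LOGDETMI obeys linear relevance bounds of the same form as FLQMI and GCMI.* As $x\to0$, we have $\phi_+(x)/\phi_-(x)\to(\Lambda/\mu)^2$. The bounds are therefore most informative for well-conditioned kernels.

**Theorem 6.** Let $|T|\ge B$ and let $A$ be stable.

**(a)** For FLQMI with $\alpha_2>\beta_1$,
$$\chi\ \ge\ B-\frac{(m-1)\beta_1}{\eta(\alpha_2-\beta_1)} .$$
If $k=\eta(\alpha_2-\beta_1)/\beta_1$ is an integer and $B>\lfloor(m-1)/k\rfloor$, then on some dataset a greedy run gives $\chi=B-\lfloor(m-1)/k\rfloor$.

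**(b)** For COM with $\gamma_2>\Delta_1$, we have $\eta u\,(\psi(m\gamma_2)-\psi(m\Delta_1))\le m\psi(u\Delta_1)$. For $\psi=\sqrt{\cdot}$ this gives
$$\chi\ \ge\ B-\frac{m\Delta_1}{\eta^2(\sqrt{\gamma_2}-\sqrt{\Delta_1})^2}.$$

**(c)** For LOGDETMI with $\eta=1$, suppose that $[\mu,\Lambda]$ contains the spectrum of $K_{X\cup Q}$ for all $X\subseteq V$ with $|X|\le B$. Put $\kappa=(\Lambda-\mu)^2/(4\mu)$. If $\mu(\sqrt{\ell_2}-\kappa)>\Lambda(\sqrt{h_1}+\kappa)$, then $\chi=B$. When $S$ is positive semidefinite and $\ell_2>h_1$, this condition holds for all large $\sigma$.

*In (a) and (b), the bound on the number of untargeted selections does not depend on the budget.* For FLQMI with $\beta_1<\alpha_2<\beta_2$, no bound based on $I$ and the parameters of Theorem 2 has this property, even when evaluated at a maximizer (Appendix C). For example, let $m=10$, $\eta=1$, $B=1000$ and $(\beta_1,\alpha_2,\beta_2)=(0.1,0.5,0.9)$. The maximum objective value can then be consistent with $\chi=500$, while Theorem 6 gives $\chi\ge998$.

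## 5 SMI and Query Coverage

We follow the same order for coverage. Proofs are in Appendix B, and further comparisons are in Appendix D.

**Theorem 7.** Let $n\ge1$. The exact range of $\delta'=\delta^{T\setminus A}(A)$ is $[\omega',1]$. Given $\delta'$, put $y=\mathrm{ext}_n(\omega',1;\delta')$. The exact range of FLVMI is
$$L+\chi a_2+\sum_{i=1}^n\min(y_i,a_2)\ \le\ I\ \le\ |U|b_1+\chi b_2+n\min(\delta',b_2).$$

*These bounds do not use the individual coverage values.* Those of [1] contain the term $\sum_{i\in T\setminus A}(c_i-\eta r_i)_+$, which is computed from the same values $c_i$ whose mean is being bounded. Theorem 7 is the best statement available without that term.

**Theorem 8.** Given $\alpha_1,\alpha_2,\beta_1,\beta_2$, the exact range of $\delta$ is $[\alpha_2/m,\beta_2]$. Given $\delta$ as well, the exact range of FLQMI is described by
$$\chi\alpha_2+u\alpha_1+(\delta-\alpha_2)_+\ \le\ \frac{I-m\delta}{\eta}\ \le\ \chi\min(\beta_2,m\delta)+u\min(\beta_1,m\delta).$$

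The bounds of [1] follow by deleting $(\delta-\alpha_2)_+$ and the two truncations at $m\delta$. *The truncations make every positive FLQMI value certify positive coverage*, since they give $\delta\ge I/(m(1+\eta B))$.

**Theorem 9.** For GCMI, put $G=I/(2\lambda m)$. Given $G$, the exact range of $\delta$ is
$$\max\Big\{\gamma_2,\ \frac GB,\ \frac{G-u\Delta_1}{\chi}\Big\}\ \le\ \delta\ \le\ \frac1m\max_{(k_i)}\min\Big\{\sum_{i\in A}\min(k_i,m\Delta(i)),\ \ mG-\sum_{i\in A}(m\gamma(i)-k_i)_+\Big\},$$
where $(k_i)_{i\in A}$ ranges over nonnegative integer vectors with sum $m$.

*GCMI determines coverage to within a factor of $B$*, because $G/B\le\delta\le G$.

**Theorem 10.** For COM, define
$$\tau(j)=\max\Big\{\sum_{i\in A}(m\gamma(i)-j)_+,\ m\delta-j\Big\},$$
$$W=\min\Big\{\sum_{i\in A}\psi(x_i):\ m\gamma(i)\le x_i\le m\Delta(i),\ \sum_{i\in A}x_i\ge m\delta\Big\}.$$
Then
$$\eta W+\sum_{q=1}^m\psi\big(\tau(q-1)-\tau(q)\big)\ \le\ I\ \le\ H\big(\min(\Delta_2,\delta),\min(\Delta_1,\delta)\big). \tag{3}$$
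For every attainable value of $I$, the least possible $\delta$ is
$$\delta_*=\min\{x\in[\gamma_2,\Delta_2]:\ H(x,\min(\Delta_1,x))\ge I\}.$$
The left side of (3) is attained whenever $m\delta$, $m\gamma_\nu$ and $m\Delta_\nu$ ($\nu=1,2$) are integers and $\gamma_2\le\delta\le\min(1,\chi\Delta_2+u\Delta_1)$.

*The value of COM constrains $\delta$ itself from both sides.* In [1] it is related only to a sum of transformed coverage values.

**Theorem 11.** For LOGDETMI with $\beta_2>0$, put $\rho=\eta^{-1}\sqrt{1-e^{-I/m}}$. Then $\rho<1$ and
$$\frac{\mu^2\rho^2}{(1-\rho)^2(\chi\beta_2+u\beta_1)}\ \le\ \delta\ \le\ \frac{\Lambda\rho}{1+\rho}.$$
The upper bound is attained by an instance with $\chi=m$. There are instances with $\delta>0$ on which the lower bound, with $\mu=\sigma$, tends to $\delta$ as $\sigma\to\infty$.

*LOGDETMI is sensitive to both metrics*, as observed experimentally in [3]. Averaging the two lower bounds of Lemma A.2 below makes its resemblance to FLQMI explicit:
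$$2I\ \ge\ \sum_{q\in Q}\max_{i\in A}\phi_-(s_{iq}^2)+\sum_{i\in A}\max_{q\in Q}\phi_-(s_{iq}^2).$$

**Theorem 12.** Let $A$ be stable, and let $X\subseteq T$ with $1\le|X|\le k$.

**(a)** For FLQMI,
$$\delta\ \ge\ \frac{B}{B+k}\Big(\delta^Q(X)-\frac km\,\eta(\beta_2-\alpha_2)\Big).$$
In particular, $\delta\ge\frac B{B+m}\big(\delta^Q(T)-\eta(\beta_2-\alpha_2)\big)$. If $\eta(\beta_2-\alpha_2)\le\alpha_2$, then for every $B$ there is a dataset on which a greedy run gives $\delta=\delta^Q(T)-(1-\frac1m)\eta(\beta_2-\alpha_2)$.

**(b)** For FLVMI,
$$\delta^T(A)\ \ge\ \frac{B}{B+k}\,a_2\,\delta^T(X)-\frac{k}{B+k}\cdot\frac{|U|\,b_1}{|T|}.$$

*These guarantees remain useful as the budget grows.* The FLQMI interval for $\delta$ in [1] has width at least $\eta\chi(\beta_2-\alpha_2)/m$, whereas the additive loss in (a) is at most $\eta(\beta_2-\alpha_2)$ for $k\le m$. In (b), the error $|U|b_1/|T|$, which is large for rare classes, is damped by the factor $k/(B+k)$.

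## 6 Discussion

Some questions remain. Our ranges are exact over all similarity matrices, which is the model of [1], and a particular kernel may allow narrower ones. The left side of (3) is proved optimal only at integral parameters. For LOGDETMI, we have not found the exact relevance range under a constant diagonal, nor the exact coverage range.

The LOGDETMI argument also reaches one of the conditional measures raised in [1]. For $\eta=1$, the conditional mutual information given a private set $P$ is the LOGDETMI of the Schur complement of $K_P$. That complement inherits the spectral bounds of $K_{A\cup Q\cup P}$. Hence (2) holds with $E_i$ computed from its entries. We do not treat the other conditional measures.

In summary, the objective value certifies relevance and coverage only to the extent described by the ranges above. The subsets that greedy selection and local search return can satisfy much stronger guarantees.

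## Appendix A: Proofs of Query Relevance

In the constructions, similarities that are not mentioned take any admissible values. To prove that a range is exact, it suffices to join instances attaining its two ends by a continuous path of admissible instances.

**Lemma A.1.**

(i) Let $\xi\in[x,y]^d$ have mean at least $p\in[x,y]$. Then any $k$ coordinates of $\xi$ have sum at least that of the last $k$ coordinates of $\mathrm{ext}_d(x,y;p)$.

(ii) (Tomić–Weyl, see [9].) Let $\xi,\zeta\in[0,\infty)^d$ with $\zeta$ nonincreasing. Suppose that, for every $k$, any $k$ coordinates of $\xi$ have sum at least that of the last $k$ coordinates of $\zeta$. Then $\sum_i\varphi(\xi_i)\ge\sum_i\varphi(\zeta_i)$ for every continuous, nondecreasing, concave $\varphi$.

*Proof of (i).* Any $k$ coordinates sum to at least $\max(kx,\ dp-(d-k)y)$. In $\mathrm{ext}_d(x,y;p)$, either the last $k$ coordinates equal $x$ or the first $d-k$ equal $y$. So its last $k$ coordinates sum to one of these two numbers. ∎

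**Proof of Theorem 1.** The summand of $i$ is $\min(c_i,\eta r_i)$. We have $c_i=1$ on $A$ and $c_i\ge\omega$ on $U\setminus A$. Hence $U$, $A\cap T$ and $T\setminus A$ contribute amounts in $[L,|U|b_1]$, $[\chi a_2,\chi b_2]$ and $[n\alpha_4,n\beta_4]$ respectively.

For exactness, take any admissible instance and fix its entries on $(T\setminus A)\times A$. These determine $\alpha_4$ and $\beta_4$. For the lower end, make each row of class $\nu$ constant at $\alpha_\nu$. Give the points of $U\setminus A$ similarity $\Omega_U$ to $A\cap U$ and $\Omega_{UT}$ to $A\cap T$. For the upper end, use $\beta_\nu$ and similarity $1$ instead. The segment between these two instances is admissible. ∎

**Proof of Theorem 2.** We have $I=m\delta+\eta\sum_{i\in A}r_i$. Since $\delta\ge g_i\ge\alpha_3$ for $i\in A\cap T$, the lower bound follows.

Put $y=\beta_1\mathbf 1_{u>0}$. Increase the vector $(\max_{j\in T}s_{jq})_q$ to some $\xi\in[0,\beta_2]^m$ with mean $\beta_3$. Then
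$$m\delta\le\sum_q\max(\xi_q,y)=m\beta_3+my-\sum_q\min(\xi_q,y)\le\sum_q\max(v_q,y),$$
by Lemma A.1 with $\varphi=\min(\cdot,y)$. This gives the upper bound.

For the lower end, let all targeted rows be $\mathrm{ext}_m(0,\alpha_2;\alpha_3)$ and all untargeted rows be $(\alpha_1,0,\dots,0)$. For the upper end, use $v$ and $(\beta_1,\dots,\beta_1)$. By hypothesis, these targeted rows begin with $\alpha_2$ and $\beta_2$. Along the segment between the two instances, each row has its maximum in the first coordinate, and the targeted rows coincide and have mean in $[\alpha_3,\beta_3]$. So the segment is admissible. ∎

**Proof of Theorem 3.** The mean entry of the targeted block of $C$ is both an average of row means and an average of column means. It therefore lies in $[p_2,P_2]$. Likewise, the mean entry of the untargeted block lies in $[p_1,P_1]$. Jensen's inequality gives $I\le H(P_2,P_1)$, with equality for constant blocks.

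Lemma A.1, applied to the row means of each block, gives $\sum_{i\in A}\psi(mg_i)\ge\sum_i\psi(mw_i)$. Part (i), applied to the column means of each block, shows that any $k$ column sums of $C$ total at least the last $k$ coordinates of $z$. By part (ii), the column term of COM is at least $\sum_q\psi(z_q)$.

To attain both estimates, build the targeted block as follows. If $p_2=\gamma_2$, let every row be $\mathrm{ext}_m(\gamma_4,\Delta_4;p_2)$. Otherwise $p_2=\gamma_4$, and we let every column be $\mathrm{ext}_\chi(\gamma_2,\Delta_2;p_2)$. Build the untargeted block in the same way. The row means are then $w$ and the column sums are $z$. All constraints are linear, so the admissible matrices form a convex set. ∎

**Proof of Proposition 4.** Let $e_1,\dots,e_7$ be orthonormal, and let similarities be inner products. For $0<t\le\frac12$, put $v_t=\frac12e_1+\sqrt{3/4-t^2}\,e_6+te_7$ and
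$$Q=\{e_1,e_2\},\quad T=\Big\{\tfrac{e_2+e_3}{\sqrt2},\tfrac{e_2+e_4}{\sqrt2}\Big\},\quad U=\{e_5,e_6,v_t\},\quad A=\Big\{\tfrac{e_2+e_3}{\sqrt2},e_6,v_t\Big\}.$$
These seven unit vectors are linearly independent. Only the similarity between $e_6$ and $v_t$ depends on $t$. The only parameter of [1] that involves this entry is $\Omega_U$, which equals $0$ because of $e_5$.

The set $A\cup Q$ splits into two mutually orthogonal groups. The pair $\{(e_2+e_3)/\sqrt2,\ e_2\}$ contributes $\log2$ to $I$. The Gram determinants of $\{e_6,v_t\}$ and $\{e_6,v_t,e_1\}$ are $\frac14+t^2$ and $t^2$. Thus $I=\log2+\log(1+1/(4t^2))$, which tends to infinity as $t\to0$. ∎

The next lemma is the main tool for LOGDETMI. It uses canonical correlations [10] and a sign change that is standard in the study of off-diagonal blocks. The norm bound is classical (see [8]).

**Lemma A.2.** Let $K=\begin{pmatrix}K_A&C\\C^\top&K_Q\end{pmatrix}$ be any real symmetric matrix with spectrum in $[\mu,\Lambda]\subset(0,\infty)$, and let $I$ be its LOGDETMI value. Then $\|C\|\le(\Lambda-\mu)/2$. Both $\phi_\pm$ are strictly increasing, $\phi_+$ is concave, and $\phi_-$ is convex. For $M=CC^\top$, and also for $M=C^\top C$,
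$$\sum_i\phi_-(M_{ii})\ \le\ I\ \le\ \sum_i\phi_+(M_{ii}).$$

*Proof.* Write $K=D+N$, where $D=\mathrm{diag}(K_A,K_Q)$. Conjugation by $\mathrm{diag}(\mathrm{Id},-\mathrm{Id})$ maps $K$ to $D-N$, so these matrices have the same spectrum. Hence
$$\mu\,\mathrm{Id}+N\ \preceq\ D\ \preceq\ \Lambda\,\mathrm{Id}-N. \tag{4}$$

For $k\le\min(B,m)$, let $\theta_k$ and $\rho_k$ be the $k$th largest singular values of $C$ and $K_A^{-1/2}CK_Q^{-1/2}$. They are the $k$th largest eigenvalues of $N$ and $D^{-1/2}ND^{-1/2}$. In particular, (4) gives $2\theta_1\le\Lambda-\mu$. By the Courant–Fischer theorem,
$$\theta_k=\max_{\dim Z=k}\ \min_{\xi\in Z,\ \|\xi\|=1}\xi^\top N\xi,\qquad \rho_k=\max_{\dim Z=k}\ \min_{\xi\in Z,\ \|\xi\|=1}\frac{\xi^\top N\xi}{\xi^\top D\xi}.$$

Write $t=\xi^\top N\xi$. On a subspace that attains $\theta_k$, every unit vector has $t\ge\theta_k\ge0$. By (4), its quotient is at least $t/(\Lambda-t)\ge\theta_k/(\Lambda-\theta_k)$.

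Conversely, every $k$-dimensional subspace contains a unit vector with $t\le\theta_k$. Its quotient is nonpositive if $t\le0$, and is at most $t/(\mu+t)\le\theta_k/(\mu+\theta_k)$ otherwise. Therefore
$$\frac{\theta_k}{\Lambda-\theta_k}\le\rho_k\le\frac{\theta_k}{\mu+\theta_k}.$$
Factoring $K_A$ out of the determinant gives $I=-\sum_k\log(1-\eta^2\rho_k^2)$. It follows that
$$\sum_k\phi_-(\theta_k^2)\le I\le\sum_k\phi_+(\theta_k^2). \tag{5}$$

With $y=\sqrt x$, differentiation gives
$$\phi_+'(x)=\frac{\eta^2\mu}{(\mu+y)(\mu+(1-\eta)y)(\mu+(1+\eta)y)},$$
$$\phi_-'(x)=\frac{\eta^2\Lambda}{(\Lambda-y)(\Lambda-(1-\eta)y)(\Lambda-(1+\eta)y)}.$$
Since $0<\eta\le1$, the first is positive and decreasing. The second is positive and increasing for $y<\Lambda/2$.

The eigenvalues of $M$ are the $\theta_k^2$ together with zeros, and $\phi_\pm(0)=0$. By the spectral theorem, the diagonal of $M$ is the image of its eigenvalue vector under a doubly stochastic matrix. Jensen's inequality now gives $\sum_k\phi_+(\theta_k^2)\le\sum_i\phi_+(M_{ii})$ and $\sum_k\phi_-(\theta_k^2)\ge\sum_i\phi_-(M_{ii})$. Together with (5), this proves the lemma. ∎

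**Proof of Theorem 5.** Lemma A.2 with $M=CC^\top$ gives (2), because $M_{ii}=E_i$. Substituting $u=B-\chi$ gives the bounds on $\chi$. The choice (1) is valid because $\max(r_i^2,mg_i^2)\le E_i\le r_i\cdot mg_i$.

For equality, fix $x\in(0,1)$ and take $V=A$. Match each targeted point to its own query with similarity $x$, and set all other off-diagonal entries to zero. Then (1) gives $\ell_2=h_2=x^2$ and $\ell_1=h_1=0$. With $\mu=1+\sigma-x$ and $\Lambda=1+\sigma+x$, all three members of (2) equal $-\chi\log(1-\eta^2x^2/(1+\sigma)^2)$.

For exactness, match every $i\in A$ to its own query with similarity $x_i\in[\sqrt{\ell_\nu},\sqrt{h_\nu}]$. Give both members of the pair the diagonal entry $d_i\in[\mu+x_i,\Lambda-x_i]$. Give unmatched queries the diagonal entry $\mu$, and set the remaining entries of $K_{A\cup Q}$ to zero. These matrices form a convex admissible family, on which $I=-\sum_i\log(1-\eta^2x_i^2/d_i^2)$. The ends of (2) occur at $(x_i,d_i)=(\sqrt{\ell_\nu},\Lambda-\sqrt{\ell_\nu})$ and $(\sqrt{h_\nu},\mu+\sqrt{h_\nu})$. ∎

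**Proof of Theorem 6.** Write $f(j\mid X)=f(X\cup\{j\})-f(X)$. For $j\in A\cap U$, let $Y_j\subseteq A_j$ be the set of its untargeted predecessors. If $f$ is submodular and $f(\emptyset)=0$, telescoping gives
$$\sum_{j\in A\cap U}f(j\mid A_j)\le\sum_{j\in A\cap U}f(j\mid Y_j)=f(A\cap U). \tag{6}$$
Also, $T\setminus A_j$ is nonempty, because $|A_j|<B\le|T|$.

(a) Let $f_q(X)=\max_{i\in X}s_{iq}$, with $f_q(\emptyset)=0$. The FLQMI gain of $j$ at $X$ is $\sum_qf_q(j\mid X)+\eta r_j$. Fix $t_0\in T$ and $q_0\in Q$ with $s_{t_0q_0}\ge\alpha_2$.

Let $j\in A\cap U$. If $t_0\notin A_j$, put $t=t_0$. Otherwise $f_{q_0}(j\mid A_j)=0$, and we take any $t\in T\setminus A_j$. In both cases $f_{q_0}(j\mid A_j)\le f_{q_0}(t\mid A_j)$. The total gain of $j$ is at least that of $t$, so
$$\sum_{q\ne q_0}f_q(j\mid A_j)\ge\eta(r_t-r_j)\ge\eta(\alpha_2-\beta_1).$$
Applying (6) to $f=\sum_{q\ne q_0}f_q$ gives $u\eta(\alpha_2-\beta_1)\le(m-1)\beta_1$.

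For sharpness, let every targeted row be $(\alpha_2,0,\dots,0)$. Take $\lfloor(m-1)/k\rfloor$ untargeted rows, equal to $\beta_1$ on disjoint $k$-subsets of $\{2,\dots,m\}$ and zero elsewhere. Greedy selection first takes a targeted point. From then on, every remaining point has gain $\eta\alpha_2=k\beta_1+\eta\beta_1$, so it may take all the untargeted points.

(b) The function $f(X)=\sum_q\psi(\sum_{i\in X}s_{iq})$ is monotone and submodular. Comparing $j\in A\cap U$ with any $t\in T\setminus A_j$ gives $f(j\mid A_j)\ge\eta(\psi(m\gamma_2)-\psi(m\Delta_1))$. By Jensen's inequality, $f(A\cap U)\le m\psi(u\Delta_1)$. Now apply (6).

(c) Let $|X|<B$ and $j\notin X$. Let $\tilde K$ be the Schur complement of $K_X$ in $K_{X\cup\{j\}\cup Q}$. Its inverse is a principal submatrix of $K_{X\cup\{j\}\cup Q}^{-1}$, so its spectrum lies in $[\mu,\Lambda]$. By Schur's determinant formula, the gain of $j$ at $X$ is $-\log(1-\pi_j^2)$, where $\pi_j\ge0$ satisfies
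$$\pi_j^2=\frac{\tilde K_{jQ}\tilde K_Q^{-1}\tilde K_{Qj}}{\tilde K_{jj}},\qquad\text{and hence}\qquad \frac{\|\tilde K_{jQ}\|}{\Lambda}\le\pi_j\le\frac{\|\tilde K_{jQ}\|}{\mu}.$$
The norm bound of Lemma A.2 gives $\|\tilde K_{jQ}-K_{jQ}\|=\|K_{jX}K_X^{-1}K_{XQ}\|\le\kappa$. Thus $\pi_j\ge(\sqrt{\ell_2}-\kappa)/\Lambda$ on $T$ and $\pi_j\le(\sqrt{h_1}+\kappa)/\mu$ on $U$. Under the stated condition, no untargeted point has the largest gain at any $A_j$.

Finally, with $\mu=\sigma$ and $\Lambda=\sigma+B+m$, we have $\kappa\to0$ and $\Lambda/\mu\to1$ as $\sigma\to\infty$. ∎

## Appendix B: Proofs of Query Coverage

**Proof of Theorem 7.** The contributions of $U$ and $A\cap T$ are as in Theorem 1. For $i\in T\setminus A$, we have $c_i\in[\omega',1]$, and the summand lies between $\min(c_i,a_2)$ and $\min(c_i,b_2)$. Lemma A.1 gives the lower bound, and Jensen's inequality gives the upper bound.

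For any $\delta'\in[\omega',1]$, use the two constructions from Theorem 1. For $i\in T\setminus A$ and $j\in A$, set $s_{ij}=y_i$ in the first and $s_{ij}=\delta'$ in the second. These attain the two ends, and $\delta'$ is constant along the segment between them. ∎

**Proof of Theorem 8.** Let $R=\max_{i\in A}r_i\in[\alpha_2,\beta_2]$. This is also the largest column maximum of $C$, so $\delta\le R\le m\delta$. Hence $\delta\in[\alpha_2/m,\beta_2]$. Every $r_i$ with $i\in A$ is at most $m\delta$, and one of them exceeds its lower bound by at least $(\delta-\alpha_2)_+$. Since $(I-m\delta)/\eta=\sum_{i\in A}r_i$, both inequalities follow.

Conversely, fix $\delta\in[\alpha_2/m,\beta_2]$. Start with $r_i=\alpha_\nu$ on $A$, except that one targeted point has $r_i=\max(\alpha_2,\delta)$. Move linearly to $r_i=\min(\beta_\nu,m\delta)$. The sum $\sum_ir_i$ takes every value in the stated range, and $\delta\le R\le m\delta$ throughout. At each point, choose $t\in[0,1]$ with $R(1+(m-1)t)=m\delta$. The rows $r_i(1,t,\dots,t)$ then have the required maxima and coverage. ∎

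**Proof of Theorem 9.** We have $G=\sum_{i\in A}g_i$ and $\delta\ge g_i$ for every $i\in A$. This gives $\delta\ge\gamma_2$, $G\le B\delta$ and $G\le\chi\delta+u\Delta_1$, which is the lower bound.

Call that bound $x$. Then $x\le\Delta_2$ and $\sum_i\gamma(i)\le G\le\sum_i\min(\Delta(i),x)$. Choose $g_i\in[\gamma(i),\min(\Delta(i),x)]$ with sum $G$. Constant rows with these values have $\delta\le x$, so they attain the bound.

For the upper bound, assign each query to a most similar point of $A$, and let $k_i$ count the queries assigned to $i$. With $x_i=mg_i$,
$$m\delta\le\sum_i\min(k_i,x_i)=mG-\sum_i(x_i-k_i)_+ . \tag{7}$$
Using $x_i\le m\Delta(i)$ in the first form and $x_i\ge m\gamma(i)$ in the second gives the bound.

To attain it, fix a maximizing $(k_i)$ and start from $x_i=m\gamma(i)$. First raise each $x_i$ continuously to $\max\{m\gamma(i),\min(k_i,m\Delta(i))\}$. Then raise each to $m\Delta(i)$. Stop as soon as $\sum_ix_i=mG$.

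During the first phase, $(x_i-k_i)_+=(m\gamma(i)-k_i)_+$ for all $i$. During the second, $\min(k_i,x_i)=\min(k_i,m\Delta(i))$ for all $i$. So $\sum_i\min(k_i,x_i)$ equals one of the two terms in the theorem. Partition the columns into groups of sizes $k_i$. Distribute the mass $x_i\le m$ over row $i$, with entries at most $1$, filling its own group first. This gives $m\delta\ge\sum_i\min(k_i,x_i)$, so the bound is attained.

The admissible matrices with a given $G$ form a convex set, and $\delta$ is continuous on it. Hence the range is exact. ∎

**Proof of Theorem 10.** Each $i\in A$ has $g_i\le\min(\Delta(i),\delta)$. Jensen's inequality on the columns then gives the right side of (3).

For the left side, the numbers $x_i=mg_i$ are feasible for $W$, so the row term is at least $\eta W$. Now delete any $j$ columns of $C$. Row $i$ retains mass at least $(m\gamma(i)-j)_+$, and the remaining column maxima sum to at least $m\delta-j$. Thus any $m-j$ column sums total at least $\tau(j)$.

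The function $\tau$ is convex and nonincreasing, with $\tau(m)=0$. So the vector $y_q=\tau(q-1)-\tau(q)$ is nonnegative and nonincreasing, and its last $m-j$ coordinates sum to $\tau(j)$. Lemma A.1(ii) completes the proof of (3).

*Optimality of $\delta_*$.* Since $\delta\ge\gamma_2$, the right side of (3) shows that $\delta_*\le\min(\Delta_2,\delta)\le\delta$. Constant rows with values $\delta_*$ and $\min(\Delta_1,\delta_*)$ have coverage $\delta_*$ and COM value at least $I$. If $\delta_*>\gamma_2$, this value equals $I$ by continuity.

If $\delta_*=\gamma_2$, move linearly from these rows to $\mathrm{ext}_m(0,1;\gamma_2)$ and $\mathrm{ext}_m(0,1;\gamma_1)$. The latter minimize COM, by Theorem 3 with both column intervals equal to $[0,1]$. Along the segment, the targeted rows coincide, have mean $\gamma_2$ and dominate the untargeted rows. So the coverage stays at $\gamma_2$ while the value passes through $I$.

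*Attainment of the left side.* Suppose first that $\delta\ge\sum_i\gamma(i)$. By monotonicity and concavity, $W$ is attained at a vertex of the face $\sum_ix_i=m\delta$. At most one coordinate of that vertex is not at an endpoint of its interval, so the vertex is integral. Take $0/1$ rows with disjoint supports of sizes $x_i$. In this case $\tau(j)=(m\delta-j)_+$, so equality holds.

Suppose instead that $\delta<\sum_i\gamma(i)$. Then $W$ is attained at $x_i=m\gamma(i)$. We use the Gale–Ryser theorem (see [9]). It states that nonnegative integer vectors $x$ and $y$ with equal totals, with $y$ nonincreasing, are the row and column sums of a $0/1$ matrix if and only if $\sum_{q\le j}y_q\le\sum_i\min(x_i,j)$ for all $j$.

Here both totals equal $\tau(0)$, and
$$\sum_{q\le j}y_q=\tau(0)-\tau(j)\le\sum_i\min(x_i,j).$$
So such a matrix exists. Because $\delta\ge\gamma_2$, we have $\tau(j)=0$ exactly when $j\ge m\delta$. By convexity, $y_q>0$ exactly when $q\le m\delta$. The matrix therefore has coverage $\delta$ and attains the bound. ∎

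**Proof of Theorem 11.** Put $x=\|C\|_F/\sqrt m$. Lemma A.2 with $M=C^\top C$, followed by Jensen's inequality, gives $m\phi_-(x^2)\le I\le m\phi_+(x^2)$. Equivalently, $x/(\Lambda-x)\le\rho\le x/(\mu+x)$. Hence $\rho<1$ and
$$\frac{\mu\rho}{1-\rho}\le x\le\frac{\Lambda\rho}{1+\rho}.$$
The theorem's bounds now follow from
$$\delta^2\le\frac1m\sum_{q\in Q}c_q^2\le x^2\le\sum_{i\in A}r_ig_i\le\delta(\chi\beta_2+u\beta_1).$$

In the equality example of Theorem 5 with $\chi=m$, we have $\rho=\delta/(1+\sigma)$ and $\Lambda=1+\sigma+\delta$. The upper bound is then an equality.

For the lower bound, take orthonormal vectors, and let $k\ge1$ of the queries equal $e_0$. Let targeted point $i$ be $\beta_2e_0+\sqrt{1-\beta_2^2}\,e_i$. Make all other points and queries orthogonal to everything else, so that $\beta_1=0$. Then $\delta=k\beta_2/m$ and $x^2=\delta\chi\beta_2$. With $\mu=\sigma$ and $\Lambda=\sigma+B+m$, the bounds on $\rho$ give $\sigma\rho\to x$. So the lower bound tends to $\delta$. ∎

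**Proof of Theorem 12.** We adapt the interchange argument of [11]. Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let $\varepsilon\ge0$. Suppose that $f(t\mid A_j)\le f(j\mid A_j)+\varepsilon$ for all $j\in A$ and $t\in X\setminus A$.

Telescoping gives $\sum_{j\in A}f(j\mid A_j)\le f(A)$. Since $f(t\mid A)\le f(t\mid A_j)$, averaging over $j$ gives
$$f(t\mid A)\le f(A)/B+\varepsilon. \tag{8}$$

(a) Take $f=m\delta^Q(\cdot)$. Stability gives the hypothesis with $\varepsilon=\eta(\beta_2-\alpha_2)$. By submodularity and (8),
$$f(X)\le f(A)+k\big(f(A)/B+\varepsilon\big),$$
which rearranges to the first claim. For the second, take $k=m$ and let $X$ contain a most similar targeted point for each query.

For sharpness, let $V=T$ consist of $B$ copies of the row $(\beta_2,\alpha_2-\varepsilon,\dots,\alpha_2-\varepsilon)$ and the rows $\alpha_2e_q$ for $2\le q\le m$, where $e_q$ is a coordinate vector. Greedy selection may begin with a copy. As long as only copies have been chosen, every remaining point then has gain $\eta\beta_2=\varepsilon+\eta\alpha_2$. It may therefore return the $B$ copies, losing $\varepsilon$ on each of $m-1$ queries.

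(b) Let $f$ be FLVMI and take $\varepsilon=0$. Let $f_T$ be the part of its sum indexed by $T$. Every summand is monotone and submodular, so $f_T(t\mid A)\le f(t\mid A)$. Also $f(A)\le f_T(A)+|U|b_1$. By (8),
$$f_T(X)\le f_T(A)+\frac kB\big(f_T(A)+|U|b_1\big).$$
Finally, $f_T(A)\le|T|\delta^T(A)$. We also have $f_T(X)\ge a_2|T|\delta^T(X)$, because $\min(x,a_2)\ge a_2x$ on $[0,1]$. Substituting these gives the claim. ∎

## Appendix C: Additional Details: Query Relevance

**The earlier FLQMI lower bound.** The bound stated in [1] is
$$\chi\ge\frac{I-\eta B\beta_1-m\beta_3}{\eta(\beta_2-\beta_1)}.$$
Let $V=A$ consist of a targeted row $(0.9,0)$ and an untargeted row $(0,0.5)$, with $\eta=1$. Then $I=2.8$ and $\beta_3=0.45$. The bound reads $\chi\ge2.25$, although $\chi=1$. The proof in [1] uses $\delta\le\beta_3$, which can fail when a query is closest to an untargeted point.

**The limit of bounds based on the value.** Let $\beta_1<\alpha_2<\beta_2$ and $|T|,|U|\ge B$. On the dataset that gives the lower end of Theorem 2, the maximum of FLQMI is $I_0=m\alpha_3+\eta B\alpha_2$. This value lies in the exact range of Theorem 2 whenever $\chi\beta_2+u\beta_1\ge B\alpha_2$. So an instance satisfying the same parameters has value $I_0$ and
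$$u=\Big\lfloor B\,\frac{\beta_2-\alpha_2}{\beta_2-\beta_1}\Big\rfloor .$$
Any bound that uses only the value and those parameters must allow this many untargeted points.

**Stable sets for GCMI and FLVMI.** GCMI is modular, so its stable sets have $\chi=B$ when $\gamma_2>\Delta_1$ and $|T|\ge B$. For FLVMI, separation gives no such guarantee. If the targeted points are copies of one another and $|U|\ge B$, a second targeted point has zero gain, and greedy selection may return $\chi\le1$.

## Appendix D: Additional Details: Query Coverage

**The earlier GCMI bounds.** The lower bound on $\delta$ in [1] equals $G-\chi\Delta_2-u\Delta_1$. It is never positive, because $G=\sum_{i\in A}g_i$.

The upper bound stated there is $G-(B-1)\gamma_1+\gamma_2-\chi(\gamma_2-\gamma_1)$. Let $A=T$ have rows $(x,0)$ and $(0,x)$ with $0<x<1$, and let the untargeted rows vanish. Then $G=x$, $\gamma_1=0$ and $\gamma_2=x/2$. That bound equals $x/2$, although $\delta=x$. With $\Delta_2=x/2$, Theorem 9 gives the exact range $[x/2,x]$.
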